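# How Many Strata Can Exact Matching Afford? Minimax Conditional Independence Testing on Mixed-Type Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests for mixed-type data match exactly on discrete conditioning variables and smooth over continuous ones. Their theory keeps the number $L$ of strata fixed. We determine what can be detected for arbitrary $L$, when the strata have comparable probabilities and the covariate density and regression function are Hölder smooth of order $s>0$. Let the conditioning variable have $d_Z$ continuous coordinates and the tested variable $d_X$, and put $D=d_Z+d_X$. The minimax separation in conditional maximum mean discrepancy is
$$
(L/n^2)^{s/(4s+D)}+(L^3/n^4)^{s/(4s+\kappa)},\qquad \kappa=D+\tfrac12(d_Z-d_X)_+ .
$$
The bounds match up to constants, except for a logarithmic factor in the second term when $d_Z=d_X\ge1$. For $L\le n$, the second term can exceed the first only if the conditioning variable is of mixed type. We also find the exact order of the detection threshold for mixture alternatives. The threshold $n^{-1/4}$ is attainable if and only if $L\lesssim n^{1-d_Z/(12s)}$. Finally, we show that debiasing conditionally on the covariates, as local polynomials do, loses a power of $n$ when strata are small, whatever the polynomial order.

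***Keywords:*** Conditional independence, Mixed-type data, Sparse strata, Minimax testing, $U$-statistics

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,Y,\mathbf Z)$ and wish to test $H_0:Y\perp\!\!\!\perp X\mid\mathbf Z$. In causal discovery and variable selection, $\mathbf Z=(S,Z)$ commonly has a discrete part $S$ and a continuous part $Z$. The MixCIT procedure of Gao, Gan and Ghosal (2026) matches exactly on $S$ and removes the smoothing bias in $Z$ by local-polynomial fits within each stratum. They report a detection threshold $n^{-1/4}$ that does not depend on the dimension.

These two operations compete for observations. Ten binary covariates already produce $1024$ strata, and each fit can use only one of them. Gao, Gan and Ghosal name this sparsity as a limitation of their method. We ask how much of the difficulty is intrinsic: *with $L$ strata and a continuous covariate, how weak a dependence can any valid test detect, and can local-polynomial debiasing reach that limit?*

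### 1.1 Background and Existing Approaches

Without restrictions on the law, no valid test has nontrivial power when $\mathbf Z$ is continuous (Shah and Peters, 2020). Optimal rates under restrictions have been obtained separately for each data type.

**Discrete data.** Canonne, Diakonikolas, Kane and Stewart (2018) find the sample complexity for binary $X,Y$ and a growing number of strata with arbitrary probabilities. Their test estimates a squared cross-product difference from quadruples within strata, and their lower bound matches three moments. We use both ideas.

**Continuous data.** Neykov, Balakrishnan and Wasserman (2021) obtain the rate $n^{-2/5}$ for finite-valued $X,Y$ and scalar $Z$ under Lipschitz conditions. Kim et al. (2022) and Chen, Hore and Barber (2026) study calibration by local permutations. Lundborg et al. (2024) attain the optimal rate for conditional mean independence when the smoothness is large relative to the dimension.

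Density-weighted fourth-order $U$-statistics for such hypotheses go back to Fan and Li (1996) and Lavergne and Vuong (2000). Truncating products of multiresolution expansions is an idea from functional estimation (Kerkyacharian and Picard, 1996; Robins et al., 2008).

**Mixed discrete-continuous data.** Available procedures include MixCIT and the nearest-neighbor test of Popescu, Gerhardus and Runge (2023). We know of no minimax result that allows both a growing number of strata and a continuous conditioning variable.

### 1.2 Our Approach and Contributions

We keep the population target of MixCIT and its comparison of fine with coarse neighborhoods. We replace the fitted weights by fixed multiscale weights, whose bias cancels on average over the covariates. A stratum with four observations then contributes at every order of smoothness.

**Contribution 1: The minimax separation rate.** Theorem 1 gives the rate for all $L$, $s$, $d_Z$ and $d_X$. When $d_Z>d_X$, it has a transition at a number of strata polynomially smaller than $n$. Purely discrete and purely continuous conditioning have no such transition in this model.

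**Contribution 2: The detection threshold for mixture alternatives.** Theorem 2 gives its exact order and shows when it is dimension-free.

**Contribution 3: A limit on local-polynomial debiasing.** Theorem 3 bounds the power of every test that is valid conditionally on the covariates. For $L=n$, no amount of smoothness lets such a test improve on the optimal detection exponent for Lipschitz functions.

### 1.3 Organization

Section 2 defines the model and the statistic, and Section 3 states the results. Section 4 covers implementation and Section 5 discusses limitations. The Appendix contains the proofs, which use no result of Gao, Gan and Ghosal (2026).

## 2 A Multiscale Test Statistic for Mixed-Type Data

Let $S\in\{1,\dots,L\}$, $Z\in[0,1]^{d_Z}$ and $X\in\mathcal X=\mathcal X_0\times[0,1]^{d_X}$, where $\mathcal X_0$ is a fixed finite set. Either dimension may be zero, but $\mathcal X$ must have at least two points. Write
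$$
U=(Z,X)\in\mathcal U,\qquad D=d_Z+d_X,\qquad m=n/L .
$$
Integrals over $\mathcal X$ and $\mathcal U$ use the uniform probability measure, and $\bar\varphi(z)=\int\varphi(z,x)\,dx$.

The response may be of any type. Let $K(y,y')=\langle\phi(y),\phi(y')\rangle$, where $\phi$ is a nonconstant measurable map into the unit ball of a separable Hilbert space $\mathcal H$. Indicator and Gaussian kernels are examples.

Put $p=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of all partial derivatives of order at most $p$ and the $(s-p)$-Hölder seminorms of those of order $p$. The maximum also runs over the levels in $\mathcal X_0$.

**Assumption 1.** Fix $C_0\ge2$. The pair $(S,U)$ has a density $f_\ell(u)$ with respect to the uniform probability measure. With $\mu_\ell(u)=\mathbb E[\phi(Y)\mid S=\ell,U=u]$, every stratum satisfies
$$
f_\ell\ge 1/C_0,\qquad \|f_\ell\|_{C^s}\le C_0,\qquad\|\mu_\ell\|_{C^s}\le C_0 .
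$$

Let $\mathcal P$ be the class of these laws, and $\mathcal P_0$ the subclass satisfying $H_0$. Stratum probabilities are unknown but of order $1/L$. No relation between different strata is assumed. A test has *level $\alpha$* if its rejection probability is at most $\alpha$ throughout $\mathcal P_0$.

We fix $\alpha\in(0,1/3)$ and take $n\ge4$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha$ and on the model parameters $(s,d_Z,d_X,|\mathcal X_0|,C_0,K)$. They never depend on $n$ or $L$.

### 2.1 Fine and Coarse Neighborhoods at All Scales

A *fine cell* of level $j$ is a level in $\mathcal X_0$ together with a dyadic cube of side $2^{-j}$ in $[0,1]^D$. Let $\mathsf F_j$ be the orthogonal projection of $L^2(\mathcal U)$ onto functions that are polynomials of degree at most $p$ in each coordinate on every fine cell. Let $\mathsf C_j$ be the corresponding *coarse* projection onto piecewise polynomials of $z$ alone. Set
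$$
\dot{\mathsf F}_j=\mathsf F_j-\mathsf F_{j-1},\qquad \dot{\mathsf C}_j=\mathsf C_j-\mathsf C_{j-1},\qquad \mathsf F_{-1}=\mathsf C_{-1}=0 .
$$
All operators act coordinatewise on $\mathcal H$-valued functions.

For an integer $J\ge0$ and $0\le k\le J$, define
$$
w_k=1+\min(k,J-k),\qquad j_k=\min\Big\{2J,\ 2J-k+\big\lceil\tfrac2s\log_2w_k\big\rceil\Big\}.
$$
Let $\Lambda$ consist of the pairs $(j,k)$ of nonnegative integers with $j\wedge k\le J$ and $j\vee k\le j_{j\wedge k}$. This is the triangle $j+k\le2J$, slightly enlarged to avoid a logarithmic loss. Define $\mathsf M:L^2(\mathcal U^2)\to L^2(\mathcal U)$ by
$$
\mathsf M(\varphi\otimes\varphi')=\sum_{(j,k)\in\Lambda}(\dot{\mathsf F}_j\varphi)\,(\dot{\mathsf C}_k\varphi'). \tag{1}
$$
It approximates the pointwise product $\varphi\,\overline{\varphi'}$.

### 2.2 Test Statistics

Let $\Pi$ be one of two orthogonal projections of $L^2(\mathcal U)$. The *global* statistic uses the projection onto the range of $\mathsf M$. The *local* statistic uses $\Pi=\mathsf F_{j_*}$ for a fixed level $j_*$. Write $b(u;u_1,u_2)$ for the integral kernel of $\Pi\mathsf M$, and put
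$$
\omega(u_1,u_2,u_3,u_4)=\int b(u;u_1,u_2)\,b(u;u_3,u_4)\,du .
$$
With $K_{ij}=K(Y_i,Y_j)$, define
$$
\Delta_{n,J}=\frac{L^3}{n(n-1)(n-2)(n-3)}\sum\omega(U_{i_1},U_{i_2},U_{i_3},U_{i_4})\,\big(K_{i_1i_3}-K_{i_1i_4}-K_{i_2i_3}+K_{i_2i_4}\big). \tag{2}
$$
The sum runs over distinct indices with $S_{i_1}=S_{i_2}=S_{i_3}=S_{i_4}$. Thus (2) is a weighted graph statistic $\sum_{i\ne j}a_{ij}K_{ij}$ with exact matching on $S$. No design matrix is inverted.

### 2.3 Population Target

Dependence is measured by the numerator of the kernel partial correlation of Huang, Deb and Sen (2022),
$$
\mathcal T(P)=\mathbb E\big\|\mathbb E[\phi(Y)\mid\mathbf Z,X]-\mathbb E[\phi(Y)\mid\mathbf Z]\big\|^2\le1 .
$$
For characteristic kernels it vanishes exactly under $H_0$. Put $g_\ell=f_\ell\mu_\ell$ and
$$
\Theta_\ell=g_\ell\bar f_\ell-f_\ell\bar g_\ell,\qquad\|\Theta\|^2=\frac1L\sum_\ell\int\|\Theta_\ell(u)\|^2du .
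$$
Since $\Theta_\ell=f_\ell\bar f_\ell\,(\mu_\ell-\bar g_\ell/\bar f_\ell)$,
$$
C_0^{-3}\,\mathcal T(P)\le\|\Theta\|^2\le C_0^3\,\mathcal T(P). \tag{3}
$$
The global statistic estimates $\|\Theta\|^2$, and the local statistic estimates $\|\mathsf F_{j_*}\Theta\|^2$.

## 3 Theoretical Properties

### 3.1 Minimax Separation

Define
$$
\rho_n=\Big(\frac L{n^2}\Big)^{\frac s{4s+D}}+\Big(\frac{L^3}{n^4}\Big)^{\frac s{4s+\kappa}},\qquad\kappa=\max\Big\{D,\ \frac{3d_Z+d_X}2\Big\}. \tag{4}
$$

**Theorem 1 (Minimax Separation Rate).** *There are constants $c,C>0$ such that the following hold for all $n$ and $L$.*

*(a) A level-$\alpha$ test based on the global statistic has power at least $1-\alpha$ at every $P\in\mathcal P$ with $\mathcal T(P)\ge C\rho_n^2$. If $d_Z=d_X\ge1$, the second term of $\rho_n$ is multiplied by a fixed power of $\log n$ in this statement.*

*(b) Every level-$\alpha$ test has power at most $2\alpha$ at some $P\in\mathcal P$ with $\mathcal T(P)\ge c(\rho_n\wedge1)^2$.*

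Part (a) is proved in Appendix B and part (b) in Appendix C.

**Remark 1 (A regime specific to mixed data).** The first term of (4) is the classical signal detection rate (Ingster and Suslina, 2003), here over $L$ strata. It is forced even if the covariate law and the law of $Y$ given $\mathbf Z$ are known. It is the larger term when $L=1$, and also when $d_Z\le d_X$ and $L\le n$. For $d_Z>d_X$, the second term takes over at
$$
L=n^{1-\frac{d_Z-d_X}{16s+3d_Z+5d_X}},
$$
while each stratum still holds polynomially many observations. Beyond this point, our least favorable alternatives oscillate at scale $\rho_n^{1/(2s)}$ instead of the classical scale $\rho_n^{1/s}$.

**Remark 2 (Comparison with existing rates).** For $L=1$, $s=d_Z=1$ and discrete $X$, (4) gives the rate $n^{-2/5}$ of Neykov et al. (2021), whose assumptions on the density of $Z$ are weaker. For $D=0$, separation $\varepsilon$ requires $n\asymp L^{1/2}/\varepsilon^2+L^{3/4}/\varepsilon$. The larger exponents $6/7$ and $7/8$ of Canonne et al. (2018) come from strata of very unequal probability.

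### 3.2 Local Power Analysis: Detection Threshold

We next consider the mixture alternatives of Gao, Gan and Ghosal (2026). For $r\in(0,1]$ and $\eta>0$, let $\mathcal A(r,\eta)$ consist of the laws
$$
(1-r)P_0+rG,\qquad P_0\in\mathcal P_0,\quad G\in\mathcal P,\quad\mathcal T(G)\ge\eta,
$$
where $P_0$ and $G$ have the same covariate law. The direction $G$ is unknown and may vary across strata. Define
$$
\rho_n^{\rm loc}=\Big(\frac L{n^2}\Big)^{1/4}+\Big(\frac{L^3}{n^4}\Big)^{\frac s{4s+d_Z}} .
$$

**Theorem 2 (Detection Threshold).** *(a) For each $\eta>0$ there are $j_*$ and $C_\eta$ such that a level-$\alpha$ test based on the local statistic has power at least $1-\alpha$ on $\mathcal A(r,\eta)$ whenever $r\ge C_\eta\rho_n^{\rm loc}$.*

*(b) There are $\eta_0,c>0$ such that, whenever $r\le c(\rho_n^{\rm loc}\wedge1)$, every level-$\alpha$ test has power at most $2\alpha$ at some member of $\mathcal A(r,\eta_0)$.*

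The proofs are again in Appendices B and C.

**Remark 3 (When the threshold is dimension-free).** The order of the threshold never depends on $d_X$. For $d_Z\le4s$, it has the dimension-free form $(L/n^2)^{1/4}$ exactly when $L\lesssim n^{(8s-2d_Z)/(8s-d_Z)}$. For all $s$ and $d_Z$,
$$
\rho_n^{\rm loc}\lesssim n^{-1/4}\quad\Longleftrightarrow\quad L\lesssim n^{1-d_Z/(12s)} .
$$
For fixed $L$, the threshold is $n^{-1/2}+n^{-4s/(4s+d_Z)}$. This rate is familiar from estimation of the expected conditional covariance (Robins et al., 2008, 2009).

### 3.3 Limits of Design-Conditional Debiasing

Polynomial reproduction controls the bias at the observed covariate values. The corresponding guarantee for a test is as follows.

**Definition 1.** A test has *conditional level $\alpha$* if its rejection probability given $(\mathbf Z_i,X_i)_{i\le n}$ is at most $\alpha$, for all covariate values and all null laws of $Y$ given $\mathbf Z$ with $\max_\ell\|\mu_\ell\|_{C^s}\le C_0$.

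This covers a local-polynomial statistic of any order and neighborhood size, compared with a critical value that allows for its worst-case conditional bias and variance. Armstrong and Kolesár (2021) study the analogous requirement for treatment effects.

**Theorem 3 (Conditional Tests).** *Let $d_Z\ge1$, $L\le n$ and $0<\gamma<d_Z$. There are $\eta_0,c_\gamma>0$ such that every test of conditional level $\alpha$ has power at most $2\alpha$*

*(a) at some $P\in\mathcal P$ with $\mathcal T(P)\ge\eta_0r^2$, if $t:=r\,m^{s/d_Z}\le1$ and $n\,r^{4+d_X/s}\,t^\gamma\le c_\gamma$;*

*(b) at some member of $\mathcal A(r,\eta_0)$, if $L=n$ and $n\,r^{4+\gamma}\le c_\gamma$.*

The proof is in Appendix D.

**Remark 4 (Size of the loss).** Write $d=d_Z$. For $L=n$, part (b) puts the conditional threshold at no less than $n^{-1/(4+d)-o(1)}$, for every $s$. The optimal threshold $n^{-s/(4s+d)}$ is polynomially smaller whenever $s>1$.

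The loss begins well before $L=n$. Take discrete $X$, $s>3/2$, and $L\asymp n^\lambda\le n$ with $\lambda>1-d/(4s)$. At $r=\rho_n$, substitution in (4) shows that $t$ is polynomially small and $nr^4\lesssim t^{-3d/(2s)}$. Choose $\gamma\in(3d/(2s),d)$. Part (a) then still applies at $r=n^\epsilon\rho_n$ for some $\epsilon>0$, so every conditional test misses the minimax rate by a power of $n$.

### 3.4 Summary of Results

Table 1 lists the main special cases.

| Conditioning variable | Separation in $\sqrt{\mathcal T}$ | Mixture threshold |
|---|---|---|
| $L$ fixed | $n^{-2s/(4s+d)}$ | $n^{-1/2}+n^{-4s/(4s+d)}$ |
| $d=0$, $L\le n$ | $(L/n^2)^{1/4}$ | $(L/n^2)^{1/4}$ |
| Mixed, $L=n$ | $n^{-2s/(8s+3d)}$ | $n^{-s/(4s+d)}$ |
| Mixed, $L=n$, conditional tests | at least $n^{-1/(4+d)-o(1)}$ | at least $n^{-1/(4+d)-o(1)}$ |

*Table 1. Rates for discrete $X$, with $d=d_Z$.*

## 4 Implementation

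Let $\rho$ be $\rho_n$ for the global test, with the logarithm of Theorem 1(a) where required, and $\rho_n^{\rm loc}$ for the local test. If $\rho>1$, the power guarantees are vacuous and we never reject. Otherwise:

1. Take the least $J\ge0$ with $2^{-2Js}\le\rho$.
2. Compute (2) stratum by stratum.
3. Reject when $\Delta_{n,J}>C_1\rho^2$, with $C_1$ as in Appendix B.

After sorting by stratum, direct summation evaluates $\omega$ an expected $O(n^4/L^3)$ times. This is $O(n)$ when $L\asymp n$.

## 5 Discussion

Two assumptions delimit the results. First, the strata have comparable probabilities. The discrete case shows that the exponents change without this condition.

Second, the upper bounds use smoothness of the covariate density. Gao, Gan and Ghosal (2026) assume this too, but the conditional bias bound for local polynomials does not use it. Rough designs pose a different problem; see Aronow and Lopatto (2026) for variance estimation.

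We have not determined the logarithmic factor in Theorem 1 when $d_Z=d_X\ge1$. It matters only when $L$ exceeds $n$ divided by a power of $\log n$. The critical values depend on $s$ and $C_0$, and we do not study data-driven calibration.

## Appendix A. Preliminaries

For an operator, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_4$ denote the operator, Hilbert–Schmidt and Schatten 4-norms. We use
$$
\|\mathsf A\|_4^4=\|\mathsf A^*\mathsf A\|_{\rm HS}^2\le\|\mathsf A\|_{\rm op}^2\|\mathsf A\|_{\rm HS}^2\le\operatorname{rank}(\mathsf A)\,\|\mathsf A\|_{\rm op}^4 . \tag{5}
$$

The projections $\mathsf F_j$ and $\mathsf C_j$ act cell by cell, reproduce Taylor polynomials of degree $p$, and are uniformly bounded on $L^\infty$. Hence, for real or $\mathcal H$-valued $\varphi$,
$$
\|\varphi-\mathsf F_j\varphi\|_\infty+\|\bar\varphi-\mathsf C_j\varphi\|_\infty+\|\dot{\mathsf F}_j\varphi\|_\infty+\|\dot{\mathsf C}_j\varphi\|_\infty\lesssim2^{-js}\|\varphi\|_{C^s}. \tag{6}
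$$
We also use $\|\varphi\varphi'\|_{C^s}\lesssim\|\varphi\|_{C^s}\|\varphi'\|_{C^s}$.

Finally, consider a fourth-order $U$-statistic with kernel $\zeta$, based on i.i.d. observations $O_i$. Hoeffding's (1948) variance formula, applied to the symmetrized kernel, bounds its variance by
$$
C\sum_{\emptyset\ne I\subseteq\{1,2,3,4\}}n^{-|I|}\,\mathbb E\Big[\big(\mathbb E[\zeta(O_1,\dots,O_4)\mid O_i,\ i\in I]\big)^2\Big]. \tag{7}
$$

## Appendix B. Proofs of the Upper Bounds

### B.1 Step 1: The Truncated Product

**Lemma 1.** *The operator $\mathsf M$ satisfies:*

*(i) $\|\mathsf M(\varphi\otimes\varphi')-\varphi\overline{\varphi'}\|_\infty\lesssim2^{-2Js}\|\varphi\|_{C^s}\|\varphi'\|_{C^s}$, where one of the two functions may be $\mathcal H$-valued;*

*(ii) $\operatorname{rank}(\mathsf M)\lesssim2^{2JD}$ and $\|\mathsf M\|_{\rm op}^4\lesssim2^{2Jd_Z}$;*

*(iii) $\|\mathsf M\|_4^4\lesssim2^{2J\kappa}$, with an extra factor $(1+J)^C$ if $d_Z=d_X\ge1$.*

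*Proof.* (i) By (6), the sum in (1) extended over all pairs converges uniformly to $\varphi\overline{\varphi'}$. The omitted pairs satisfy
$$
\sum_{(j,k)\notin\Lambda}2^{-(j+k)s}\lesssim2^{-2Js}+\sum_{k=0}^J2^{-(k+j_k)s}\le2^{-2Js}\Big(1+\sum_{k=0}^J(2^{-ks}+w_k^{-2})\Big)\lesssim2^{-2Js}.
$$

(ii) Group the pairs by their smaller index. Then $\mathsf M=\sum_{k=0}^J(\mathsf M_k'+\mathsf M_k'')$, where $\mathsf M_k'$ and $\mathsf M_k''$ first apply the orthogonal projections
$$
(\mathsf F_{j_k}-\mathsf F_{k-1})\otimes\dot{\mathsf C}_k\qquad\text{and}\qquad\dot{\mathsf F}_k\otimes(\mathsf C_{j_k}-\mathsf C_k),
$$
respectively, and then restrict the resulting function $E(z,x,z')$ to $z'=z$.

For $\mathsf M_k'$, the function $E$ is a polynomial of bounded degree in $z'$ on cubes of side $2^{-k}$. Equivalence of norms on such polynomials gives
$$
|E(z,x,z)|^2\lesssim2^{kd_Z}\int|E(z,x,z')|^2dz' .
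$$
Integrating yields $\|\mathsf M_k'\|_{\rm op}^2\lesssim2^{kd_Z}$. The same argument in the first variable bounds $\mathsf M_k''$.

Both ranges consist of piecewise polynomials of coordinate degree at most $2p$ at level $j_k\le2J$. Their dimensions are therefore $O(2^{j_kD})$, and $\operatorname{rank}(\mathsf M)\lesssim2^{2JD}$. If $d_Z\ge1$, summing the operator norms proves (ii). If $d_Z=0$, only $\mathsf M_0'$ is nonzero, and both (ii) and (iii) follow.

(iii) By (5) and the triangle inequality,
$$
\|\mathsf M\|_4\lesssim\sum_{k=0}^J\big(2^{j_kD+2kd_Z}\big)^{1/4}\lesssim\sum_{k=0}^J\big(2^{2JD+k(d_Z-d_X)}\,w_k^{2D/s}\big)^{1/4}.
$$
If $d_Z\ne d_X$, the terms decay geometrically away from $k=0$ or away from $k=J$, up to a polynomial in the distance from that endpoint. Since $2\kappa=2D+(d_Z-d_X)_+$, the claim follows. If $d_Z=d_X$, use $w_k\le1+J$. ∎

### B.2 Step 2: Mean and Variance

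Let $N=\operatorname{rank}(\Pi)$ and
$$
\Theta_\ell^J=\Pi\mathsf M(g_\ell\otimes f_\ell-f_\ell\otimes g_\ell),\qquad\theta=\|\Theta^J\|^2 .
$$

**Lemma 2.** *For $P\in\mathcal P$, we have $\mathbb E\Delta_{n,J}=\theta$ and $\operatorname{Var}(\Delta_{n,J})\lesssim\theta\sigma+\sigma^2$, where*
$$
\sigma=\sigma_1+\sigma_2,\qquad\sigma_1^2=\frac{LN}{n^2},\qquad\sigma_2^2=\frac{L^3\|\Pi\mathsf M\|_4^4}{n^4}.
$$

*Proof.* Let $\nu_\ell=L\,P(S=\ell,(U,Y)\in\cdot\,)$, whose $u$-marginal has density $f_\ell\le C_0$. Put
$$
\Gamma_{12}=b(\,\cdot\,;u_1,u_2)\,\big(\phi(y_1)-\phi(y_2)\big)\in L^2(\mathcal U;\mathcal H).
$$
The kernel of (2) is $L^3\,\mathbf 1\{S_1=\dots=S_4\}\langle\Gamma_{12},\Gamma_{34}\rangle$. Since $\iint\Gamma_{12}\,d\nu_\ell\,d\nu_\ell=\Theta^J_\ell$, its mean is $\theta$.

Fix $I$ in (7). Obtain $V$ and $V'$ from $\Gamma_{12}$ and $\Gamma_{34}$ by integrating the arguments outside $I$ against $\nu_\ell$. Write $\Sigma_V=\int V\otimes V$, with the remaining arguments also integrated against $\nu_\ell$. The term of (7) indexed by $I$ equals
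$$
\frac{L^{|I|-1}}{n^{|I|}}\cdot\frac1L\sum_\ell\operatorname{tr}(\Sigma_V\Sigma_{V'})\le\frac{L^{|I|-1}}{n^{|I|}}\cdot\frac1L\sum_\ell\|\Sigma_V\|_{\rm HS}\|\Sigma_{V'}\|_{\rm HS}. \tag{8}
$$
We bound $\|\Sigma_V\|_{\rm HS}$ according to the number of free arguments of $V$.

*No free argument.* Here $\|\Sigma_V\|_{\rm HS}=\|\Theta_\ell^J\|_{L^2}^2$.

*Two free arguments.* Here
$$
\|\Sigma_V\|_{\rm HS}^2=\int\langle\Gamma_{12},\Gamma_{34}\rangle^2d\nu_\ell^{\otimes4}\le16C_0^4\int\omega^2=16C_0^4\|\Pi\mathsf M\|_4^4 .
$$

*One free argument.* Suppose it is the first. For $\varphi\in\{f_\ell,g_\ell\}$, let $\mathsf A_\varphi$ be the operator $\varphi'\mapsto\Pi\mathsf M(\varphi'\otimes\varphi)$ on real-valued functions. In terms of integral kernels,
$$
V=\phi(y_1)\,\mathsf A_{f_\ell}(\cdot,u_1)-\mathsf A_{g_\ell}(\cdot,u_1)=:V_1-V_2 .
$$
We have $0\preceq\Sigma_V\preceq2\Sigma_{V_1}+2\Sigma_{V_2}$. The calculation of the previous case then gives $\|\Sigma_V\|_{\rm HS}\lesssim\|\mathsf A_{f_\ell}\|_4^2+\|\mathsf A_{g_\ell}\|_4^2$.

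Let $[v]$ denote multiplication by $v$. The kernel of $\Pi[v]$ is $\Pi(u,u')v(u')$, so $\|\Pi[v]\|_{\rm HS}^2\le N\|v\|_\infty^2$. By (5), $\|\Pi[v]\|_4\le N^{1/4}\|v\|_\infty$. Now
$$
\mathsf A_\varphi=\sum_k\Pi\,[\dot{\mathsf C}_k\varphi]\sum_{j:(j,k)\in\Lambda}\dot{\mathsf F}_j ,
$$
and each inner sum is an orthogonal projection. Thus (6) gives $\|\mathsf A_\varphi\|_4\lesssim N^{1/4}$, and $\|\Sigma_V\|_{\rm HS}\lesssim N^{1/2}$. If the second argument is free, exchange the roles of $\dot{\mathsf F}$ and $\dot{\mathsf C}$.

Insert these bounds in (8). When $(V,V')$ have $(0,1)$, $(0,2)$, $(1,1)$, $(1,2)$ or $(2,2)$ free arguments, the result is at most a constant times $\theta\sigma_1$, $\theta\sigma_2$, $\sigma_1^2$, $\sigma_1\sigma_2$ or $\sigma_2^2$, respectively. ∎

### B.3 Step 3: Proofs of Theorems 1(a) and 2(a)

Take $\rho\le1$ and $J$ as in Section 4. Then $2^{2J}\le4\rho^{-1/s}$ and $J\lesssim\log n$.

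*Global statistic.* Here $\Pi\mathsf M=\mathsf M$. Lemma 1 gives $|\sqrt\theta-\|\Theta\||\lesssim\rho$ and
$$
\sigma^2\lesssim\frac L{n^2}\rho^{-D/s}+\frac{L^3}{n^4}\rho^{-\kappa/s}\lesssim\rho^4 .
$$
If $d_Z=d_X\ge1$, the second summand carries a power of $\log n$, which the enlarged $\rho$ absorbs.

*Local statistic.* Here $N$ is a constant depending on $j_*$. By (5) and Lemma 1, $|\sqrt\theta-\|\Pi\Theta\||\lesssim\rho$ and
$$
\sigma^2\lesssim\frac L{n^2}+\frac{L^3}{n^4}\rho^{-d_Z/s}\lesssim\rho^4 .
$$
A member of $\mathcal A(r,\eta)$ lies in $\mathcal P$ and has $\Theta=r\,\Theta(G)$, because $\Theta$ is linear in $g$ for fixed $f$. The functions $\Theta_\ell(G)$ have bounded $C^s$ norm. By (3) and (6), we can choose $j_*=j_*(\eta)$ so that $\|\Pi\Theta\|\ge\frac12C_0^{-3/2}r\sqrt\eta$.

*Error probabilities.* Under $H_0$ we have $\Theta=0$, so the mean and standard deviation of either statistic are $O(\rho^2)$. Chebyshev's inequality gives level $\alpha$ for large $C_1$.

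Under the stated alternatives, $\theta\ge2C_1\rho^2$ once $C$ or $C_\eta$ is large. The acceptance probability is then at most $4\operatorname{Var}(\Delta_{n,J})/\theta^2\lesssim1/C_1$, which is below $\alpha$ for large $C_1$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Step 1: A Binary Submodel

Choose two response values with different features and label them $y=\pm1$. Then $\phi(y)=\phi_0+y\phi_1$, with $\phi_1\ne0$ and $\|\phi_0\|,\|\phi_1\|\le1$. In each stratum, consider the density
$$
q=1+A(z,x)+y\{B(z)+W(z,x)\},\qquad\bar A=\bar W=0, \tag{9}
$$
with respect to the uniform law. We call $q=1$ *flat*.

Here $f=1+A$ and $\mu=\phi_0+\phi_1(B+W)/(1+A)$. The law therefore belongs to $\mathcal P$ when $A$, $B$ and $W$ have sufficiently small $C^s$ norms. Direct calculation gives $\Theta=\phi_1(W-AB)$, so
$$
\mathcal T\asymp\frac1L\sum_\ell\int(W_\ell-A_\ell B_\ell)^2 . \tag{10}
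$$
If $W=AB$, then $q=(1+A)(1+yB)$ and $H_0$ holds.

We need bump functions in both variables.

- Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in the open unit cube and equal to $1$ on a set of measure at least $3/4$. Write $\chi_Q$ for its rescaling to a cube $Q\subseteq[0,1]^{d_Z}$. If $d_Z=0$, take $\chi=1$.
- For $1/H\in\mathbb N$, choose $\asymp H^{-d_X}$ functions $\psi_\nu$ on $\mathcal X$ with disjoint supports, $|\psi_\nu|\le1$, $\int\psi_\nu=0$ and $\int\psi_\nu^2\asymp H^{d_X}$. If $d_X\ge1$, rescale a fixed smooth, compactly supported, mean-zero bump to the cubes of side $H$. If $d_X=0$, use one difference of two indicators.

Write $\psi$ for the single function obtained at $H=1$. For a cube $Q$ tiled by cubes $Q'$ of side $H$, put
$$
\Psi_Q=\sum_{Q'\subseteq Q}\sum_\nu\epsilon_{Q'\nu}\,\chi_{Q'}(z)\psi_\nu(x).
$$
Throughout the Appendix, the $\epsilon$'s are independent random signs. Disjointness of supports gives $\|\Psi_Q\|_{C^s}\lesssim H^{-s}$.

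### C.2 Step 2: Comparing Two Mixtures

A *block* is a stratum together with a cube of side $h$ in a tiling of $[0,1]^{d_Z}$. There are $N_b=Lh^{-d_Z}$ blocks. For $i=0,1$, draw $(A,B,W)$ independently in each block from a finitely supported prior $\pi_i$. Let $\mathbb P_i$ be the resulting mixture law of the sample.

For two independent draws in one block, each from either prior, define
$$
\Xi=2m\int(AA'+WW'),\qquad\Upsilon=2m\int BB' .
$$
We say that a variable $T$ has *proxy $v$* if $\mathbb Ee^{\lambda T}\le e^{\lambda^2v/2}$ for all real $\lambda$.

**Lemma 3.** *Suppose that, under every pairing of the priors, $\Xi$ has proxy $v_1\le1$.*

*(i) If $\pi_0$ is concentrated on the flat density and $B=0$ under $\pi_1$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\lesssim N_bv_1$.*

*(ii) Suppose instead that $\Upsilon$ has proxy $v_2\in[v_1,1]$ under every pairing, and that, with $V=(A,W)$:*

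- *one of the priors gives mass at least $1/8$ to the flat density;*
- *both priors are invariant under $(V,B)\mapsto(-V,B)$;*
- *the law of $B$ and the tensors $\mathbb E[V\otimes V]$ and $\mathbb E[V\otimes V\otimes B]$ agree under the two priors.*

*Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\lesssim N_bv_1v_2$.*

*Proof.* Replace $n$ by an independent Poisson sample size with mean $2n$. Total variation is nondecreasing in the sample size, and the Poisson size is at least $n$ with probability at least $1/2$. The original distance is therefore at most twice the Poissonized one.

The blocks are now independent. Since $q-1$ integrates to zero on a block, its likelihood ratio against the flat process is the product of $q$ over the observed points. Under the flat process, the product of two such ratios has expectation
$$
\exp\Big(2m\int(q-1)(q'-1)\Big)=e^{\Xi+\Upsilon}.
$$
Let $\mathcal L_i$ be the ratio averaged over $\pi_i$, and let $\pi=\pi_1-\pi_0$. In both cases $\mathcal L_0+\mathcal L_1\ge1/8$. The squared Hellinger distance in one block is thus at most
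$$
8\,\mathbb E_{\rm flat}(\mathcal L_1-\mathcal L_0)^2=8\iint e^{\Xi+\Upsilon}\,d\pi\,d\pi . \tag{11}
$$

In case (i), the double integral is at most $e^{v_1/2}-1\le v_1$.

In case (ii), symmetry lets us replace $e^\Xi$ by $\cosh\Xi$. Write
$$
e^\Upsilon\cosh\Xi=e^\Upsilon+\tfrac12\Xi^2(1+\Upsilon)+\mathcal R,\qquad|\mathcal R|\le\Xi^2\Upsilon^2e^{|\Upsilon|}+\Xi^4e^{|\Xi|+|\Upsilon|}.
$$
The first term integrates to zero because the laws of $B$ agree. The second also does, since for $a=0,1$,
$$
\iint\Xi^2\Upsilon^a\,d\pi\,d\pi=(2m)^{2+a}\Big\|\int V^{\otimes2}\otimes B^{\otimes a}\,d\pi\Big\|^2=0 .
$$
Hölder's inequality and the sub-Gaussian moment bounds give $\mathbb E|\mathcal R|\lesssim v_1v_2+v_1^2\le2v_1v_2$ under each pairing.

Finally, squared total variation is at most the sum of the blockwise squared Hellinger distances. ∎

We apply the lemma as follows. Suppose that $\pi_0$ produces only null laws, that $\mathrm{TV}\le\alpha/2$, and that $\pi_1$ produces a law in a target class with probability at least $3/4$. A level-$\alpha$ test has average power at most $3\alpha/2$ under $\pi_1$. It therefore has power at most $2\alpha$ at some law in the target class.

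In Constructions II and IV below, each block carries an independent variable $\beta\sim\mathrm{Bernoulli}(7/8)$. By Markov's inequality,
$$
\Pr(\beta=1\text{ in at least half of the blocks})\ge3/4 . \tag{12}
$$

### C.3 Step 3: Proof of Theorem 1(b)

Let $\delta>0$ be a small constant. In both constructions, $A$, $B$ and $W$ have $C^s$ norm $O(\delta)$.

**Construction I.** Use the strata as blocks. Let $\pi_0$ be flat. Under $\pi_1$, take $A=B=0$ and $W=\delta H^s\Psi_{[0,1]^{d_Z}}$. Then $\mathcal T\asymp\delta^2H^{2s}$ by (10).

The variable $\Xi$ is a sum of $O(H^{-D})$ independent signs with coefficients $O(m\delta^2H^{2s+D})$. It has proxy $v_1=C\delta^4m^2H^{4s+D}$. For small $\delta$, Lemma 3(i) gives $\mathrm{TV}\le\alpha/2$ whenever
$$
Lm^2H^{4s+D}\le1 . \tag{13}
$$
The largest admissible $H$ gives the first term of (4), truncated at $1$.

**Construction II.** Use blocks $Q$ of side $h\in\{H,1\}$. Under both priors take $W=0$ and $B=\delta h^s\beta\,\epsilon\,\chi_Q$. Set
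$$
A=\sqrt7\,\delta H^s(1-\beta)\Psi_Q\ \text{ under }\pi_0,\qquad A=\delta H^s\beta\,\Psi_Q\ \text{ under }\pi_1 .
$$
Under $\pi_0$, each block perturbs the law of $X$ or the law of $Y$, but never both. Hence $AB=0=W$ and $H_0$ holds. Under $\pi_1$, each block perturbs both or neither, and is flat with probability $1/8$.

The functions $\chi_Q$ and $\sum_{Q'}\chi_{Q'}$ both equal $1$ on at least half of $Q$. By (10) and (12), $\pi_1$ therefore gives $\mathcal T\gtrsim\delta^4r^2$ with probability at least $3/4$, where $r=(Hh)^s$.

The tensor $\mathbb E[A\otimes A]$ agrees under the two priors because $7\,\mathbb E(1-\beta)=\mathbb E\beta$. The sign $\epsilon$ makes $\mathbb E[A\otimes A\otimes B]$ vanish under both. Counting independent signs as before gives the proxies
$$
v_1=C\delta^4m^2H^{4s+D}h^{d_Z}\le v_2=C\delta^4m^2h^{4s+2d_Z}.
$$

Suppose that
$$
\big(Lm^2H^{4s+D}\big)\big(m^2h^{4s+2d_Z}\big)\le1 . \tag{14}
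$$
If the second factor is at most $1$, Lemma 3(ii) gives $\mathrm{TV}^2\lesssim\delta^8$. If it exceeds $1$, then (13) holds, and Construction I gives separation of order $H^s\ge r$. In either case, the lower bound holds at separation of order $r$.

The left side of (14) equals
$$
\frac{n^4}{L^3}\,r^{4+D/s}\quad\text{if }h=1,\qquad\frac{n^4}{L^3}\,r^{4+(3d_Z+d_X)/(2s)}\quad\text{if }h=H .
$$
Take $h=H$ if $d_Z>d_X$ and $h=1$ otherwise. The largest admissible $H$ then gives the second term of (4), truncated at $1$. ∎

### C.4 Step 4: Proof of Theorem 2(b)

The blocks are the strata. Fix $\delta$ small enough that all laws below belong to $\mathcal P$.

**Construction III.** Let $\pi_0$ be flat. Under $\pi_1$, take $A=B=0$ and $W=\delta r\epsilon\psi$. This is a mixture alternative with flat $P_0$ and $\mathcal T(G)\gtrsim\delta^2$. The proxy is $v_1=Cm^2r^4$. Lemma 3(i) gives $\mathrm{TV}\le\alpha/2$ when $r\le c(L/n^2)^{1/4}$.

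**Construction IV.** Construction II cannot be reused, because $(W-AB)/r$ must now be smooth. Put $h=r^{1/(2s)}$. Choose a smooth $\tau$, vanishing outside $(-1,1)^{d_Z}$, with $\sum_{k\in\mathbb Z^{d_Z}}\tau(z-k)^2=1$. Define
$$
R(z)=\sum_k\xi_k\,\tau(z/h-k),
$$
where the $\xi_k$ are independent and equal $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Then $\mathbb ER(z)^2=1$, $\|R\|_\infty\lesssim1$ and $\|R\|_{C^s}\lesssim h^{-s}$. The joint moments of $R$ up to order four are those of a Gaussian field.

Let $\widetilde R$ be an independent copy and put $a=\delta\sqrt r$. Take $B=a\beta R$ under both priors, and
$$
\begin{aligned}
\pi_0:&\quad A=\sqrt2\,a\beta\,\widetilde R\,\epsilon\psi, &\quad W&=AB;\\
\pi_1:&\quad A=a\{\beta+\sqrt7(1-\beta)\}R\,\epsilon\psi, &\quad W&=a^2\beta(R^2-1)\,\epsilon\psi .
\end{aligned}
$$
All three functions have $C^s$ norm $O(\delta)$. The prior $\pi_0$ is null, and is flat with probability $1/8$.

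Under $\pi_1$, we have $W=AB-r\delta^2\beta\epsilon\psi$. The law is thus $(1-r)P_0+rG$, where $P_0$ and $G$ have the triples
$$
(A,B,AB)\qquad\text{and}\qquad(A,B,AB-\delta^2\beta\epsilon\psi).
$$
By (10) and (12), $\mathcal T(G)\gtrsim\delta^4$ with probability at least $3/4$.

*Matching moments.* Let subscripts denote evaluation at points $u_1,u_2,u_3$, and put $c_{ij}=\mathbb E[R_iR_j]$. The Gaussian fourth-moment formula gives
$$
\mathbb E[(R_1^2-1)(R_2^2-1)]=2c_{12}^2,\qquad\mathbb E[R_1(R_2^2-1)R_3]=2c_{12}c_{23}.
$$
Consequently, under both priors,
$$
\mathbb E[A_1A_2]=\tfrac74a^2c_{12}\psi_1\psi_2,\qquad\mathbb E[W_1W_2]=\tfrac74a^4c_{12}^2\psi_1\psi_2,\qquad\mathbb E[A_1W_2B_3]=\tfrac74a^4c_{12}c_{23}\psi_1\psi_2 .
$$
The remaining moments $\mathbb E[A_1W_2]$, $\mathbb E[A_1A_2B_3]$ and $\mathbb E[W_1W_2B_3]$ vanish, because their integrands are odd in $(R,\widetilde R)$. The sign $\epsilon$ gives the symmetry required in Lemma 3.

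*Proxies.* Condition on the variables $\beta$ and $\epsilon$ of the two draws. The integrands of $\Xi$ and $\Upsilon$ then have mean zero at each point and are $O(r)$. Split the $z$-integrals along the grid of mesh $h$.

There are $O(h^{-d_Z})$ pieces, each contributing $O(mrh^{d_Z})$. A piece depends only on the coefficients at the vertices of its cube, so the pieces in each of the $2^{d_Z}$ parity classes are independent. Hoeffding's lemma within classes and Hölder's inequality across classes give the proxies
$$
v_1=v_2=Cm^2r^2h^{d_Z}.
$$
Thus $Lv_1v_2=C^2n^4L^{-3}r^{4+d_Z/s}$. If $r\le c(L^3/n^4)^{s/(4s+d_Z)}$ with $c$ small, this product is small and in particular $v_2\le1$. Lemma 3(ii) gives $\mathrm{TV}\le\alpha/2$.

Use Construction III or IV according to which term of $\rho_n^{\rm loc}$ is larger. ∎

## Appendix D. Proof of Theorem 3

Write $d=d_Z$. We draw a random alternative and, after seeing the covariates, imitate it by a null regression function in most cells.

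*Step 1: The alternative.* Divide each stratum into cells $Q$ of side $h=1/\lceil m^{1/d}\rceil$. There are between $n$ and $2^dn$ cells. In (9), take $A=B=0$ and
$$
W=\delta r\sum_{Q,\nu}\epsilon_{Q\nu}\,\chi_Q(z)\psi_\nu(x).
$$
The $\psi_\nu$ have scale $H=1/\lfloor r^{-1/s}\rfloor$ in part (a), and $H=1$ in part (b).

Since $rh^{-s}\asymp t\le1$ and $r\le H^s$, the law lies in $\mathcal P$ for small fixed $\delta$. By (10), $\mathcal T\asymp\delta^2r^2$. In part (b) we have $h=H=1$ and $t=r$, so the law lies in $\mathcal A(r,\eta_0)$ for small $\eta_0$. The covariates are uniform and independent of the signs.

*Step 2: Interpolation in good cells.* Suppose that a cell holds $k$ observations, whose $Z$-values rescale to $v_1,\dots,v_k\in[0,1]^d$. The polynomials
$$
I_i(v)=\prod_{j\ne i}\frac{\langle v-v_j,\,v_i-v_j\rangle}{|v_i-v_j|^2}
$$
satisfy $I_i(v_j)=\mathbf 1\{i=j\}$ and $\|\chi I_i\|_{C^s}\le C_2^k\prod_{j\ne i}|v_i-v_j|^{-1}$. Call the cell *good* if
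$$
t\,C_2^k\sum_i\prod_{j\ne i}|v_i-v_j|^{-1}\le1 ,
$$
and *bad* otherwise. On a good cell, with $v$ the rescaled value of $z$, put
$$
B^*(z)=\delta r\,\chi(v)\sum_iI_i(v)\sum_\nu\epsilon_{Q\nu}\psi_\nu(X_i).
$$
On a bad cell, put $B^*=0$.

Then $\|B^*\|_{C^s}\lesssim\delta$, and $B^*(Z_i)=W(Z_i,X_i)$ at every observation in a good cell. For every choice of signs, $(1+yB^*)/2$ is a null response law allowed in Definition 1. Under the mixture of these laws, the conditional rejection probability is at most $\alpha$.

*Step 3: Bad cells are rare.* Since $\gamma<d$, the integral $\int_{[0,1]^d}|v-v'|^{-\gamma}dv'$ is bounded in $v$. A union bound over $i$ and Markov's inequality at power $\gamma$ give $\Pr(\text{bad}\mid k)\le C^kt^\gamma$.

Let $\mathcal N$ count the pairs of observations that share a bad cell and have $X$-values in the support of the same $\psi_\nu$. A cell count is binomial with mean at most $1$, so $\mathbb E[k^2C^k]\lesssim1$. Since $X$ is independent of $\mathbf Z$,
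$$
\mathbb E\mathcal N\lesssim n\,t^\gamma H^{d_X}.
$$

*Step 4: Comparison.* Given the covariates, both mixtures factor over cells and agree on good cells. In bad cells, the null responses are independent fair signs. The alternative factors further over the groups of observations that share a sign $\epsilon_{Q\nu}$.

For one such group, put $x_i=W(Z_i,X_i)^2\le r^4$. The second moment of its likelihood ratio is
$$
\tfrac12\prod_i(1+x_i)+\tfrac12\prod_i(1-x_i)=\sum_{|I|\text{ even}}\ \prod_{i\in I}x_i\le\prod_{i<j}(1+x_ix_j).
$$
The conditional chi-squared divergence is therefore at most $e^{r^4\mathcal N}-1$. The conditional total variation distance is at most $\min\{1,\frac12(e^{r^4\mathcal N}-1)^{1/2}\}\le(r^4\mathcal N)^{1/2}$.

Averaging over the covariates, the mean power under the alternatives of Step 1 is at most
$$
\alpha+C\big(n\,r^4t^\gamma H^{d_X}\big)^{1/2}.
$$
For small $c_\gamma$ this is at most $2\alpha$ in both parts, so some choice of signs has power at most $2\alpha$. ∎
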